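\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Pro}{Proposition}[section]
\newtheorem{Rem}{Remark}[section]
\newcommand{\val}{\mathop{\rm val}\nolimits}
\newcommand{\cP}{{\cal P}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cD}{{\cal D}}
\newcommand{\cE}{{\cal E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}
\title{Order $4/3$ Convergence Theorem for Discretized Continuous-Time Linear Programming Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wu proved strong duality for continuous-time linear programming by means of finite linear programs whose coefficients are infima and suprema over the cells of a partition. We ask how accurate the optimal value becomes when mean values are used instead. The scheme is then formally of second order, but its true order is $4/3$. For piecewise $C^\infty$ coefficients and mesh size $h$, the error is $O(h^{4/3-\eta})$ for every $\eta>0$, with no assumption on the optimal solutions. There is a $C^\infty$ problem for which it is not $O(h^{4/3})$. For constant coefficients, the worst-case error with $N$ cells has the exact order $N^{-4/3}$. As a consequence, we also determine the first-order error term of Wu's own scheme.
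\end{abstract}

\section{Introduction}

In Wu \cite{wu}, a linear program with the constraints
\[B(t)z(t)\le c(t)+\int_0^tK(t,s)z(s)\,ds,\qquad z(t)\ge0,\]
is discretized by replacing each coefficient with its infimum or supremum on a cell. Every discrete solution is then feasible for the original problem. This forces an error of first order: when $\int_0^1z\,dt$ is maximized subject to $0\le z(t)\le t$, every feasible step function with $N$ steps loses at least $1/(2N)$. We ask what is gained if the infima and suprema are replaced by mean values. One may expect order two, since the scheme becomes a midpoint rule. One may also expect no gain in order, since the optimal solutions are only known to be bounded and measurable. We show that the order of the optimal values is $4/3$ (Theorem~\ref{main}). No uniqueness, nondegeneracy, Slater condition or bound on the number of switches is assumed. The same estimate yields the first-order error term of Wu's scheme (Theorem~\ref{first}).

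The problem goes back to Bellman \cite{bel}, and its duality theory to Tyndall \cite{tyn}, Levinson \cite{lev} and Grinold \cite{gri}. Buie and Abrham \cite{bui} studied the convergence of discretizations. Computable error bounds were given by Wen, Lur and Wu \cite{wen} and Wu \cite{wu16} for step functions, and by Bampou and Kuhn \cite{bam} for polynomials. We know of no earlier a priori estimate of order greater than one for this class of problems. In optimal control, higher orders were obtained by Veliov \cite{vel97,vel10} for linear and certain control-affine systems, by Dontchev, Hager and Veliov \cite{don} under coercivity, and by Pietrus, Scarinci and Veliov \cite{pie} for bang-bang solutions. In those works the set of controls does not depend on the state, whereas here it does.

Several of our tools have known sources. Balancing a regularization error against a consistency error is a standard route to fractional rates; see Krylov \cite{kry}. The use of minors to obtain bounds that are uniform under diagonal scaling comes from weighted least squares \cite{ben,ste}, and the dyadic summation follows Young \cite{you}. Our lower bounds use the phase lag of the midpoint rule, which also underlies the fractional orders of Brenner and Thom\'ee \cite{bre} for semigroups. The main new step is Proposition~\ref{area}, which controls the effect of a time-dependent $B$ however close its submatrices come to being singular.

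Section 2 states the assumptions. Section 3 introduces a perturbed problem and estimates the derivative of its solution. Section 4 compares the discretized problems with the perturbed one. Section 5 constructs problems with oscillating solutions, and Section 6 proves the two theorems.

\section{Formulation}

We write $|\cdot|$ for the Euclidean norm or the corresponding matrix norm, $|\cdot|_1$ for the sum norm, and $\ip fg=\int_0^Tf\cdot g\,dt$. Let $a(t)\in\mathbb R^q$ and $c(t)\in\mathbb R^p$, and let $B(t)$ and $K(t,s)$ be $p\times q$ matrices. Put
\begin{align*}
(Az)(t)&=B(t)z(t)-\int_0^tK(t,s)z(s)\,ds,\\
(A^*w)(t)&=B^\top(t)w(t)-\int_t^TK^\top(s,t)w(s)\,ds.
\end{align*}
The primal and dual problems, posed in $L^\infty$ with constraints holding a.e., are
\begin{align*}
\mbox{(CLP)}\quad&\max\ \ip az\quad\mbox{subject to }Az\le c,\ z\ge0,\\
\mbox{(DCLP)}\quad&\min\ \ip cw\quad\mbox{subject to }A^*w\ge a,\ w\ge0.
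\end{align*}
The optimal value of (CLP) is denoted by $V$. We use two assumptions.
\begin{itemize}
\item[(A1)] Finitely many break points cut $[0,T]$ into intervals, called {\em pieces}. The functions $a,c,B$ are $C^2$ on each piece, and $K$ is $C^2$ on each product of two pieces. All entries and their derivatives up to order two are bounded by $\Gamma\ge1$.
\item[(A2)] We have $c\ge0$ and $K\ge0$. No column of $B(t)$ is zero, and every nonzero entry of $B(t)$ is at least a constant $\sigma>0$.
\end{itemize}
Smoothness on a piece is always meant up to its boundary, where one-sided limits are used. Assumption (A2) consists of the sign conditions in \cite[Theorem 5.1]{wu}.

For $R>0$, let $Y_n$ be the set of measurable functions from $[0,T]$ to $[0,R]^n$. It is convex and weakly compact in $L^2$. The Lagrangian
\[L(z,w)=\ip az+\ip cw-\ip w{Az}\]
is affine and weakly continuous in each variable. By the minimax theorem \cite{sio}, it has a saddle point $(z^*,w^*)$ on $Y_q\times Y_p$. Its saddle value $\val(L)$ satisfies
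\begin{equation}\label{saddle}
L(z,w^*)\le\val(L)\le L(z^*,w)\quad\mbox{for all }z\in Y_q,\ w\in Y_p.
\end{equation}
Assumption (A1) is in force throughout. Assumption (A2) serves only to identify saddle values with optimal values, in Proposition~\ref{box}. The letter $C$ denotes constants depending on $p,q,T,\Gamma,R$, the number of pieces, and any further quantities that are named.

\section{Perturbed Formulation}

Fix $0<\epsilon\le1/2$ and put $d=p+q$. Let $\tilde B$ be a $p\times q$ matrix function whose entries are bounded by $\tilde\Gamma$ and are $\tilde\Gamma$-Lipschitz on each piece. It will be $B$ or an approximation of $B$. Constants in this section may depend on $\tilde\Gamma$. Define $\tilde A$ and $\tilde L$ with $\tilde B$ in place of $B$. For $y=(z,w)\in Y_d$, put
\[f=(\tilde A^*w-a+\epsilon z,\ c-\tilde Az+\epsilon w)=My+\epsilon y+g,\]
where
\[M=\begin{pmatrix}0&\tilde B^\top\\-\tilde B&0\end{pmatrix},\qquad
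g(t)=\begin{pmatrix}-a(t)-\int_t^TK^\top(s,t)w(s)\,ds\\[1mm] c(t)+\int_0^tK(t,s)z(s)\,ds\end{pmatrix}.\]
The linear part of $y\mapsto f$ is $\epsilon$ times the identity plus a bounded skew-adjoint operator, so it is coercive. The theorem of Lions and Stampacchia \cite{lio} gives $y\in Y_d$ with
\begin{equation}\label{vi}
\ip f{\hat y-y}\ge0\quad\mbox{for all }\hat y\in Y_d.
\end{equation}
We fix this $y$. For almost every $t$ and every $i$, it follows that
\begin{equation}\label{pvi}
f_i(t)\,(x-y_i(t))\ge0\quad\mbox{for all }x\in[0,R].
\end{equation}
Derivatives below are taken a.e.\ within the pieces.

\begin{Lem}\label{energy}
After a change on a null set, $y$ is $(C/\epsilon)$-Lipschitz on each piece, and
\[\epsilon\int_0^T|y'|^2\,dt\le C+\left|\int_0^Ty'\cdot M'y\,dt\right|.\]
\end{Lem}
\begin{proof}
The functions $M$ and $g$ are $C$-Lipschitz on each piece. If (\ref{pvi}) holds at two points $s,t$ of one piece, then $(f(t)-f(s))\cdot(y(t)-y(s))\le0$. Since $M(t)$ is skew-symmetric, this gives $\epsilon|y(t)-y(s)|\le C|t-s|$. We choose the Lipschitz representative. Then $f$ is Lipschitz as well, and (\ref{pvi}) holds throughout each piece.

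Near a point where $f_i\ne0$, the function $y_i$ is identically $0$ or $R$. On the set where $f_i=0$, we have $f_i'=0$ a.e. Hence $y'\cdot f'=0$ a.e., that is,
\[\epsilon|y'|^2=-y'\cdot M'y-y'\cdot g'.\]
Differentiation gives $g'=Sy+e$, with
\[S(t)=\begin{pmatrix}0&K^\top(t,t)\\K(t,t)&0\end{pmatrix},\quad
e(t)=\begin{pmatrix}-a'(t)-\int_t^T\partial_tK^\top(s,t)w(s)\,ds\\[1mm] c'(t)+\int_0^t\partial_tK(t,s)z(s)\,ds\end{pmatrix}.\]
By (A1), $S$ and $e$ are bounded by $C$ and are $C$-Lipschitz on each piece. Because $S$ is symmetric,
\[y'\cdot g'=\left(\tfrac12\,y\cdot Sy+y\cdot e\right)'-\tfrac12\,y\cdot S'y-y\cdot e'.\]
The integral of the right side over each piece is bounded by $C$.
\end{proof}

If $\tilde B$ is piecewise constant, the last integral in Lemma~\ref{energy} vanishes. In general its obvious bound is $C/\epsilon$, which leads only to first order. We shall reduce this bound to $C\log^2(1/\epsilon)$.

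\begin{Lem}\label{minor}
Let $G(t)$ be a differentiable family of real skew-symmetric $d\times d$ matrices. Suppose that, at some point, every minor $\Delta$ of $G$ satisfies $|\Delta'|\le\Lambda|\Delta|$. Then, at that point,
\[|u\cdot G'v|\le C_d\,\Lambda\,(|u|+|Gu|)\,(|v|+|Gv|)\quad\mbox{for all }u,v\in\mathbb R^d,\]
where $C_d$ depends only on $d$.
\end{Lem}
\begin{proof}
Put $\Delta_0=\det(I+G)=\det(I-G)\ge1$. By the Cauchy--Binet formula, the sum of the squares of all minors of $G$, including the empty minor $1$, equals
\[\det(I+G^\top G)=\det\big((I-G)(I+G)\big)=\Delta_0^2.\]
Thus every minor of $G$ is at most $\Delta_0$ in modulus. The determinant and each cofactor of $I+G$ are signed sums of at most $2^d$ minors of $G$. They are therefore bounded by $2^d\Delta_0$, and their derivatives by $2^d\Lambda\Delta_0$. Cramer's rule shows that $Q=(I+G)^{-1}$ satisfies $|Q'|\le C_d\Lambda$. Finally $G'=-(I+G)Q'(I+G)$, so that $u\cdot G'v=-(u-Gu)\cdot Q'(v+Gv)$.
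\end{proof}

\begin{Pro}\label{area}
Let $J$ be a compact subinterval of a piece, of length $|J|$, on which $\tilde B$ is $C^2$. Suppose that there are $\kappa\ge1$ and a nonempty set $Z\subset\mathbb R$ of at most $\kappa$ points such that
\begin{equation}\label{reg}
|J|\,|M''(t)|\le\kappa\quad\mbox{and}\quad{\rm dist}(t,Z)\,|\Delta'(t)|\le\kappa|\Delta(t)|
\end{equation}
for all $t\in J$ and all minors $\Delta$ of $M$. Then, with $C$ depending also on $\kappa$,
\[\left|\int_Jy'\cdot M'y\,dt\right|\le C\log^2(1/\epsilon).\]
\end{Pro}
\begin{proof}
Let $W\subset J$ be an interval with length $H$ and midpoint $m$. A vector $y(t)-y(s)$ with $s,t\in W$ will be called an increment. We first show that any two increments $\xi_1,\xi_2$ satisfy
\begin{equation}\label{tri}
|\xi_1\cdot M'(m)\xi_2|\le C\min\left\{1,\frac H{{\rm dist}(m,Z)}\right\}.
\end{equation}
The bound $C$ is clear, so we may assume $m\notin Z$.

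Write $f=M(m)y+\tilde g$ on $W$. Since $M$, $g$ and $\epsilon y$ are $C$-Lipschitz, the oscillation of $\tilde g$ on $W$ is at most $CH$. For $s,t\in W$, skew-symmetry gives
\begin{align*}
&\sum_i\big[f_i(t)(y_i(s)-y_i(t))+f_i(s)(y_i(t)-y_i(s))\big]\\
&\qquad=-(y(t)-y(s))\cdot(\tilde g(t)-\tilde g(s))\le CH.
\end{align*}
All $2d$ terms on the left are nonnegative by (\ref{pvi}), so each is at most $CH$. Let $o_i$ be the oscillation of $y_i$ on $W$. Given $t$, choose $s$ with $|y_i(s)-y_i(t)|\ge o_i/2$. This yields $o_i|f_i(t)|\le CH$. Put $\delta_i=\max\{o_i,H\}$. As $f$ is bounded by $C$, we obtain $\delta_i|f_i|\le CH$ on $W$. Since also $\delta_i\le C$, every increment $\xi$ satisfies
\begin{equation}\label{scal}
|\xi_i|\le\delta_i\quad\mbox{and}\quad\delta_i\,|(M(m)\xi)_i|\le CH\qquad(i=1,\dots,d),
\end{equation}
where the subscript $i$ denotes the coordinate.

Let $D={\rm diag}(\delta_1,\dots,\delta_d)$ and $G(t)=H^{-1}DM(t)D$. This matrix is skew-symmetric, and its minors are constant multiples of those of $M$. Hence Lemma~\ref{minor} applies at $m$ with $\Lambda=\kappa/{\rm dist}(m,Z)$. Write the two increments as $Du$ and $Dv$. By (\ref{scal}), the vectors $u,v,G(m)u,G(m)v$ are bounded by $C$. Since $Du\cdot M'(m)Dv=H\,u\cdot G'(m)v$, we obtain (\ref{tri}).

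Now divide $J$ into $2^n$ intervals $W=[s,t]$ of length $H=2^{-n}|J|$, and put
\[\Sigma_n=\sum_Wy(t)\cdot M'(m)y(s),\]
where $m$ is the midpoint of $W$. Clearly $|\Sigma_0|\le C$. For a skew-symmetric matrix $\Omega$,
\[y(m)\cdot\Omega y(s)+y(t)\cdot\Omega y(m)-y(t)\cdot\Omega y(s)
=(y(t)-y(m))\cdot\Omega(y(m)-y(s)).\]
We apply this with $\Omega=M'(m)$. By (\ref{reg}), $M'$ varies by at most $\kappa2^{-n}$ on $W$. Therefore (\ref{tri}) gives
\[|\Sigma_{n+1}-\Sigma_n|\le C+C\sum_{x\in Z}\sum_W\min\left\{1,\frac H{|m-x|}\right\}\le C(n+1),\]
because the $2^n$ midpoints are spaced $H$ apart. Thus $|\Sigma_n|\le C(n+1)^2$.

Finally, $y(t)\cdot M'(m)y(s)=\int_Wy'(\tau)\cdot M'(m)y(s)\,d\tau$. Using $|y'|\le C/\epsilon$, we get
\[\left|\int_Jy'\cdot M'y\,dt-\Sigma_n\right|\le C2^{-n}\epsilon^{-2}.\]
The choice $n=\lceil2\log_2(1/\epsilon)\rceil$ proves the assertion.
\end{proof}

\section{Discretized Problems}

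Let $\cP=\{0=t_0<\dots<t_N=T\}$ be a partition containing the break points. Its cells $E_u=(t_{u-1},t_u)$ have lengths $h_u$, and $h=\max_uh_u$. A step function is a function that is constant on each cell, and $\Pi$ denotes averaging over the cells. We consider
\[(\mbox{LP}_\cP)\quad\max\ \ip az\quad\mbox{subject to }\Pi(Az-c)\le0,\ z\ge0,\ z\mbox{ a step function},\]
with optimal value $V_\cP$. Extend $K(t,s)$ by zero from $\{s\le t\}$ to the square. Let $a^{(u)},c^{(u)},B^{(u)}$ be the mean values on $E_u$, and let $K^{(u,v)}$ be the mean value of the extended kernel on $E_u\times E_v$. Then $(\mbox{LP}_\cP)$ and its dual are
\begin{align*}
\max_{z\ge0}\ \sum_uh_ua^{(u)}\cdot z^{(u)}:\quad&B^{(u)}z^{(u)}\le c^{(u)}+\sum_{v\le u}h_vK^{(u,v)}z^{(v)},\\
\min_{w\ge0}\ \sum_uh_uc^{(u)}\cdot w^{(u)}:\quad&B^{(u)\top}w^{(u)}\ge a^{(u)}+\sum_{v\ge u}h_vK^{(v,u)\top}w^{(v)}.
\end{align*}
Wu's problems \cite[Section 4]{wu} have the same form, with suprema for $B$ and infima for $a$, $c$ and the extended kernel. Under (A2), their diagonal blocks $K^{(u,u)}$ are zero. We denote their optimal value by $V_\cP^-$ and their Lagrangian by $L^-$. The saddle value of a Lagrangian over the step functions in $Y_q\times Y_p$ is denoted by $\val_\cP$.

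The next proposition adapts the truncation argument of \cite{lev,wu}.

\begin{Pro}\label{box}
Assume {\em (A2)}. Put $\lambda=2p\Gamma/\sigma$, $R=\lambda e^{\lambda T}+1$ and $h_0=\min\{1/\lambda,1/2\}$. For $h\le h_0$,
\[V=\val(L),\qquad V_\cP=\val_\cP(L),\qquad V_\cP^-=\val_\cP(L^-).\]
Moreover, $z^*$ and $w^*$ in $(\ref{saddle})$ can be chosen to be optimal solutions of {\em (CLP)} and {\em (DCLP)} with entries at most $R-1$.
\end{Pro}
\begin{proof}
By continuity, an entry of $B$ is either identically zero on a piece or at least $\sigma$ there. So the discrete coefficients of both schemes satisfy (A2). The point $z=0$ is feasible. Adding the primal constraints for the cell $E_u$ gives
\[|z^{(u)}|_1\le\frac\lambda2\Big(1+\sum_{v\le u}h_v|z^{(v)}|_1\Big).\]
Since $\lambda h_u\le1$, we get $|z^{(u)}|_1\le\lambda(1+\sum_{v<u}h_v|z^{(v)}|_1)$. By induction, $|z^{(u)}|_1\le\lambda\prod_{v<u}(1+\lambda h_v)\le R-1$. Hence both finite programs have optimal solutions, with equal values.

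Define $\rho_N,\dots,\rho_1$ by $\rho_u=\frac\lambda2(1+\sum_{v\ge u}h_v\rho_v)$. The same estimate gives $0<\rho_u\le R-1$. Replace each entry $w_i^{(u)}$ of a dual optimal solution by $\min\{w_i^{(u)},\rho_u\}$. Neither the objective nor the right sides of the dual constraints increase, and the right sides for $E_u$ are now at most $\sigma\rho_u$. If the left side of such a constraint has changed, then it is still at least $\sigma\rho_u$. The truncated solution is therefore optimal.

We have found an optimal pair $(z_\cP,w_\cP)$ with entries in $[0,R-1]$. A feasible pair with equal objective values is a saddle point of the Lagrangian. This proves the two discrete identities.

Now let $h\to0$, and let $(z^*,w^*)$ be a weak limit point of the pairs for $(\mbox{LP}_\cP)$. For $0\le\varphi\in L^2$ we have $\ip{\Pi\varphi}{c-Az_\cP}\ge0$, and $\Pi\varphi\to\varphi$ strongly. Thus $Az^*\le c$. In the same way $A^*w^*\ge a$. The equality $\ip a{z_\cP}=\ip c{w_\cP}$ passes to the limit, which proves the remaining assertions.
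\end{proof}

\begin{Pro}\label{upper}
Assume {\em (A1)} only, and let $h\le1/2$. Then $|\val_\cP(L)-\val(L)|$ is at most
\begin{enumerate}
\item[{\em (i)}] $Ch^{4/3}$, if $B$ is constant on each piece;
\item[{\em (ii)}] $Ch^{4/3}\log^{2/3}(1/h)$, if $B$ extends analytically to a neighborhood of each closed piece, where $C$ depends also on $B$;
\item[{\em (iii)}] $Ch^{4r/(3r+1)}\log(1/h)$, if $B$ is $C^r$ on each piece for an integer $r\ge2$, where $C$ depends also on $r$ and the $C^r$ norms of $B$.
\end{enumerate}
\end{Pro}
\begin{proof}
Let $y=(z,w)$ solve (\ref{vi}). Put $\ell=\tilde L(z,w)$ and $\epsilon_1=\epsilon+\|B-\tilde B\|_\infty$. Testing (\ref{vi}) with $(\hat z,w)$ and $(z,\hat w)$ gives
\begin{equation}\label{approx}
L(\hat z,w)\le\ell+C\epsilon_1\quad\mbox{and}\quad L(z,\hat w)\ge\ell-C\epsilon_1
\end{equation}
for all $\hat z\in Y_q$ and $\hat w\in Y_p$. With (\ref{saddle}), this shows that $|\val(L)-\ell|\le C\epsilon_1$.

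Let $(z_\cP,w_\cP)$ be a saddle point over the step functions. Then
\begin{align*}
\val_\cP(L)&\ge L(\Pi z,w_\cP)=L(z,w_\cP)-\ip{a-A^*w_\cP}{z-\Pi z},\\
\val_\cP(L)&\le L(z_\cP,\Pi w)=L(z_\cP,w)-\ip{c-Az_\cP}{w-\Pi w}.
\end{align*}
On each cell $E_u$, the functions $a-A^*w_\cP$ and $c-Az_\cP$ are $C$-Lipschitz, while $y-\Pi y$ has mean zero and is bounded by $\int_{E_u}|y'|\,dt$. So this cell contributes at most $Ch_u^2\int_{E_u}|y'|\,dt$ to either inner product. Using (\ref{approx}), we obtain
\begin{equation}\label{key}
|\val_\cP(L)-\val(L)|\le C\left(\epsilon+\|B-\tilde B\|_\infty+h^2\|y'\|_{L^2}\right).
\end{equation}

For (i), take $\tilde B=B$. Lemma~\ref{energy} gives $\|y'\|_{L^2}\le C\epsilon^{-1/2}$. Choose $\epsilon=h^{4/3}$.

For (ii), take $\tilde B=B$ and let $J$ be a closed piece. Let $Z$ consist of an endpoint of $J$ and the zeros in $J$ of those minors of $M$ that do not vanish identically. The logarithmic derivatives of these minors have only simple poles, so (\ref{reg}) holds for some $\kappa$. Lemma~\ref{energy} and Proposition~\ref{area} give $\|y'\|_{L^2}\le C\epsilon^{-1/2}\log(1/\epsilon)$. Choose $\epsilon=h^{4/3}\log^{2/3}(1/h)$.

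For (iii), divide each piece into $n=\lceil\epsilon^{-1/r}\rceil$ equal intervals $J$. On each $J$, let $\tilde B$ be the polynomial of degree less than $r$ interpolating $B$ at $r$ equally spaced points, including both endpoints. Then $\tilde B$ is continuous on each piece, $\|B-\tilde B\|_\infty\le Cn^{-r}\le C\epsilon$, and $\tilde\Gamma\le C$. Markov's inequality for polynomials gives $|J|\,|M''|\le C$.

On $J$, each minor $\Delta$ of $M$ is a polynomial of degree less than $dr$. If it is not identically zero, then $\Delta'(t)/\Delta(t)=\sum(t-x)^{-1}$, summed over its complex roots $x$ with multiplicity. Let $Z$ consist of $0$ and the real parts of all these roots. Then (\ref{reg}) holds with $\kappa\le C$, independently of $J$ and $n$. Summing Proposition~\ref{area} over the intervals $J$, we find
\[\|y'\|_{L^2}\le C(n/\epsilon)^{1/2}\log(1/\epsilon)\le C\epsilon^{-(r+1)/(2r)}\log(1/\epsilon).\]
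Choose $\epsilon=h^{4r/(3r+1)}$ in (\ref{key}).
\end{proof}

\section{Oscillating Problems}

In this section $T=1$. We identify $\mathbb C$ with $\mathbb R^2$, so that $\ip\omega\zeta={\rm Re}\int_0^1\bar\omega\zeta\,dt$. Call a measurable complex function {\em admissible} if its real and imaginary parts lie in $[-1,1]$. Let $\cD=(\alpha,\gamma,b,k)$ consist of smooth complex functions $\alpha,\gamma,b$ on $[0,1]$ and $k$ on $[0,1]^2$. Put $\cA\zeta=b\zeta-\int_0^tk(t,s)\zeta(s)\,ds$, and define
\begin{align*}
U&=\sup\Big\{\ip\alpha\zeta-\int_0^1|\gamma-\cA\zeta|_1\,dt:\ \zeta\mbox{ admissible}\Big\},\\
U_\cP&=\sup\Big\{\ip\alpha\zeta-\int_0^1|\Pi(\gamma-\cA\zeta)|_1\,dt:\ \zeta\mbox{ an admissible step function}\Big\},
\end{align*}
and $\cE_\cP(\cD)=U_\cP-U$. The adjoint of $\cA$ is $\cA^*\omega=\bar b\omega-\int_t^1\overline{k(s,t)}\,\omega(s)\,ds$. Directly from the definition,
\begin{equation}\label{cert}
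U\le\ip\omega\gamma\quad\mbox{if $\omega$ is admissible and }\cA^*\omega=\alpha.
\end{equation}
Likewise $U_\cP\le\ip\omega\gamma$ if $\omega$ is an admissible step function and $\Pi(\cA^*\omega-\alpha)=0$.

\begin{Lem}\label{embed}
Suppose that $\alpha,\gamma,b,k$ have modulus at most $1$. There is a problem {\em (CLP)} with $p=q=6$ that satisfies {\em (A2)} with $\sigma=1$, such that $V_\cP-V=\cE_\cP(\cD)$ for every $\cP$. Its coefficients lie in $[0,10]$ and are fixed real-affine functions of $\alpha,\gamma,b,k$.
\end{Lem}
\begin{proof}
Regard $b$ and $k$ as real $2\times2$ matrices, with entries in $[-1,1]$. The variables are $z^+,z^-,v\in\mathbb R^2_+$. Write $\zeta=z^+-z^-$, and let $\tau$ be the sum of the four entries of $z^+$ and $z^-$. Maximize $\int_0^1(\alpha\cdot\zeta+4\tau+v_1+v_2)\,dt$ subject to
\[z_j^++z_j^-\le1,\qquad v_j+2\tau\pm(\cA\zeta)_j\le9\pm\gamma_j+\int_0^t\tau(s)\,ds,\]
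for $j=1,2$ and both signs. The nonzero entries of $B$ lie in $[1,3]$, those of $K$ in $[0,2]$, and those of $a$ and $c$ in $[1,10]$.

Given $z^\pm$, the best choice of $v$ is
\[v_j=9-2\tau+\int_0^t\tau\,ds-|(\gamma-\cA\zeta)_j|.\]
It is nonnegative, since $\tau\le2$ and $|(\gamma-\cA\zeta)_j|\le5$. The objective becomes
\[\ip\alpha\zeta-\int_0^1|\gamma-\cA\zeta|_1\,dt+18+2\int_0^1\!\!\int_0^t\tau\,ds\,dt.\]
Every feasible $\zeta$ is admissible. Every admissible $\zeta$ occurs with the largest possible $\tau=2$, by taking $z_j^\pm=(1\pm\zeta_j)/2$. Hence $V=U+20$. Since $\Pi$ preserves integrals, the same argument gives $V_\cP=U_\cP+20$.
\end{proof}

We shall use the identity
\begin{equation}\label{cay}
\beta\,\frac{e^{i\varphi}-1}{h_u}=i\,\frac{e^{i\varphi}+1}2\quad\mbox{for }\beta>0\mbox{ and }\varphi=2\arctan\frac{h_u}{2\beta},
\end{equation}
and the function $\psi(x)=x-2\arctan(x/2)$ for $x\ge0$. Since $\psi'(x)=x^2/(4+x^2)$, it is nonnegative and convex, with $\psi(x)\le x^3/12$. Moreover, $\psi(x)\ge x^3/15$ for $x\le1$.

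\begin{Pro}\label{const}
For every partition $\cP$ with $N$ cells, there are constant data $\cD$ of modulus at most $1$ with $\cE_\cP(\cD)\ge N^{-4/3}/16$.
\end{Pro}
\begin{proof}
Take $k=i$, $b=\gamma=\mu$ and $\alpha=\mu\vartheta$, where $0<\mu\le1$ and $|\vartheta|=1$. The admissible functions $\zeta=e^{it/\mu}$ and $\omega=\vartheta e^{i(t-1)/\mu}$ satisfy $\cA\zeta=\gamma$ and $\cA^*\omega=\alpha$. Thus $\ip\alpha\zeta=\ip\omega\gamma$, and (\ref{cert}) gives
\[U=\ip\alpha\zeta=\mu^2\,{\rm Re}\big(-i\bar\vartheta(e^{i/\mu}-1)\big).\]

Put $\theta_u=2\sum_{v\le u}\arctan(h_v/(2\mu))$, and let $\zeta_\cP=(e^{i\theta_{u-1}}+e^{i\theta_u})/2$ on $E_u$. By (\ref{cay}), $\int_0^{t_u}\zeta_\cP\,dt=-i\mu(e^{i\theta_u}-1)$. Consequently $\Pi\cA\zeta_\cP=\gamma$, and $\omega_\cP=\vartheta e^{-i\theta_N}\zeta_\cP$ satisfies $\Pi\cA^*\omega_\cP=\alpha$. Both step functions are admissible, so
\[U_\cP=\mu^2\,{\rm Re}\big(-i\bar\vartheta(e^{i\theta_N}-1)\big).\]
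For a suitable $\vartheta$, we therefore have
\[\cE_\cP(\cD)=2\mu^2\left|\sin\frac{\Theta(\mu)}2\right|,\qquad\Theta(\mu)=\frac1\mu-\theta_N=\sum_u\psi(h_u/\mu).\]
Now $\Theta(1)\le1/12$, while convexity gives $\Theta(N^{-2/3})\ge N\psi(N^{-1/3})\ge1/15$. By continuity, $\Theta(\mu)\in[1/15,1/12]$ for some $\mu\in[N^{-2/3},1]$. The assertion follows from $2\sin(1/30)>1/16$.
\end{proof}

When $b$ may vary, this loss can be incurred many times in succession. We write $\cE_N$ for $\cE_\cP$ when $\cP$ has $N$ equal cells.

\begin{Lem}\label{block}
Let an open interval $O\subset(0,1)$, an integer $r\ge1$ and numbers $\eta,\Lambda>0$ be given. For every sufficiently large power $N$ of two, there are $C^\infty$ data $\cD$ with compact support in $O$ $($in $O\times O$ for $k)$ such that
\[\|\cD\|_{C^r}\le\eta\quad\mbox{and}\quad\cE_N(\cD)\ge\Lambda N^{-4/3}.\]
\end{Lem}
\begin{proof}
Fix a closed dyadic interval $J\subset O$ and a real $\phi\in C_c^\infty(O)$ with $\phi=1$ on $J$. Put $k(t,s)=i\phi(t)\phi(s)$ and $h=1/N$. Let $n$ be a power of two. For all small $h$, we shall find $\alpha,\gamma,b$ with $C^r$ norms at most $1$ and
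\begin{equation}\label{goal}
\cE_N(\cD)\ge\tfrac14\,n^{1/3}\,(|J|/200)^{2/3}\,h^{4/3}.
\end{equation}
This suffices. Indeed, $\cE_N(\delta\cD)=\delta\cE_N(\cD)$ for $\delta>0$, and $k$ does not depend on $n$. So we may first choose $\delta$ small and then $n$ large.

Divide $J$ into $n$ windows of length $l=|J|/n$. We describe one window and repeat the construction on the others by translation. Take $h\le l/8$. Fix smooth functions $\chi,\chi_1$ on the window, with values in $[0,1]$, as follows:
\begin{itemize}
\item $\chi=0$ near the endpoints, and $\chi=1$ on the middle half;
\item $\chi_1=0$ on the two outer quarters, and $\chi_1=1$ on the central interval of length $l/4$.
\end{itemize}
For $0<\mu\le\nu$, put $b=\nu-(\nu-\mu)\chi_1$ on the windows and $b=\nu\phi$ outside $J$. Fix $\nu$ so small that $\|b\|_{C^r}\le1$ for all such $\mu$. From now on, implied constants may depend on everything fixed so far, but not on $h$ or $\mu$.

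Let $b_u$ be the mean of $b$ on $E_u$. Define a continuous phase and a discrete phase, both zero at the left end of the window, by
\[\theta'(t)=\frac1{b(t)},\qquad\theta_u-\theta_{u-1}=2\arctan\frac h{2b_u}.\]
Let $\Theta(\mu)$ be the value of $\theta(t_u)-\theta_u$ at the right end. Jensen's inequality gives $\Theta(\mu)\ge\sum_u\psi(h/b_u)$, summed over the window. For $\mu_0=(lh^2/200)^{1/3}$ and small $h$, we have $h\le\mu_0\le\nu$, and hence
\[\Theta(\mu_0)\ge\frac l{4h}\cdot\frac{h^3}{15\mu_0^3}=\frac{10}3>\pi.\]
On the other hand, $\Theta\to0$ as $h\to0$, uniformly on compact subsets of $(0,\nu]$. We can therefore choose $\mu\ge\mu_0$ with $\Theta(\mu)=\pi$. This choice satisfies $\mu\to0$ and $h=o(\mu)$.

Let $\varsigma$ be $1$ on the left half of the window and $-1$ on the right half. Put
\[X=\frac\mu2\chi e^{i\theta},\qquad F=bX'-iX=\frac{\mu\nu}2\chi'e^{i\theta},\qquad\alpha=iF,\qquad\gamma=\varsigma F.\]
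Let $x$ be the piecewise linear function with $x(t_u)=\frac\mu2\chi(t_u)e^{i\theta_u}$, and put $\zeta=x'$ and $\omega=iX'$. All these functions are taken to be zero outside $J$. The function $F$ is supported in the outer quarters, where $\theta'=1/\nu$. So $\alpha$ and $\gamma$ are smooth, with $C^r$ norms $O(\mu)$. Since $b\ge\mu$ on $J$, both $|\zeta|$ and $|\omega|$ are at most $\frac12+\frac\mu2\max|\chi'|$. Thus $\zeta$ and $\omega$ are admissible for small $h$.

The functions $X$ and $x$ vanish at the ends of each window. It follows that, on all of $[0,1]$,
\[\cA^*\omega=ibX'+X=\alpha,\qquad\cA\zeta=b\zeta-ix.\]
On the middle half of a window, (\ref{cay}) gives $\Pi\cA\zeta=0=\gamma$. On each outer quarter, the lag $\theta(t_u)-\theta_u$ is affine in $t_u$ with slope $\psi(h/\nu)/h=O(h^2)$. It equals $0$ at the left end of the window and $\pi$ at the right end. Since $X,X',X''$ are $O(\mu)$ on the outer quarters, we have there
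\[x=\varsigma X+O(\mu h),\qquad\zeta=\varsigma X'+O(\mu h),\qquad\cA\zeta=\gamma+O(\mu h).\]

Next, ${\rm Re}(\overline{iF}\,X')=\frac14\mu^2\chi\chi'$, and the integral of $\varsigma\chi\chi'$ over a window is $1$. Summing over the windows, we find
\[\ip\alpha\zeta=\frac{n\mu^2}4+O(\mu h),\qquad\ip\omega\gamma=-\ip{iF}{\varsigma X'}=-\frac{n\mu^2}4.\]
Use $\zeta$ in the definition of $U_\cP$ and $\omega$ in (\ref{cert}). For small $h$, this gives
\[\cE_N(\cD)\ge\frac{n\mu^2}2-O(\mu h)\ge\frac{n\mu_0^2}4,\]
which is (\ref{goal}).
\end{proof}

\section{Order of Convergence Theorem}

We take $R$ and $h_0$ from Proposition~\ref{box}. For $N$ equal cells, we write $V_N$ and $V_N^-$ in place of $V_\cP$ and $V_\cP^-$.

\begin{Thm}\label{main}
{\em (Order of Convergence Theorem)}
For problems satisfying {\em (A1)} and {\em (A2)}, the following statements hold.
\begin{enumerate}
\item[{\em (i)}] For $h\le h_0$, the error $|V_\cP-V|$ obeys the three bounds of Proposition~\ref{upper}. In particular, if $B$ is piecewise $C^\infty$, then
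\[|V_\cP-V|=O(h^{4/3-\eta})\quad\mbox{for every }\eta>0.\]
If $B$ is piecewise constant, then $|V_\cP-V|\le Ch^{4/3}$, where $C$ depends only on $p,q,T,\sigma,\Gamma$ and the number of pieces.
\item[{\em (ii)}] For every partition of $[0,1]$ with $N$ cells, there is a problem with $p=q=6$, $\sigma=1$ and constant coefficients in $[0,10]$ such that
\[V_\cP-V\ge N^{-4/3}/16.\]
\item[{\em (iii)}] There is a single problem on $[0,1]$ with $p=q=6$ and $C^\infty$ coefficients such that
\[\limsup_{N\to\infty}N^{4/3}\,|V_N-V|=\infty.\]
\end{enumerate}
\end{Thm}
\begin{proof}
Part (i) follows from Propositions~\ref{box} and \ref{upper}, since $4r/(3r+1)\to4/3$. Part (ii) follows from Proposition~\ref{const} and Lemma~\ref{embed}.

For part (iii), put $O_r=(2^{-r},2^{1-r})$ for $r\ge1$. We use two consequences of the definitions of $U$ and $U_\cP$. First,
\[|\cE_N(\cD)-\cE_N(\cD')|\le C_0\|\cD-\cD'\|_\infty\]
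with an absolute constant $C_0$. Second, suppose that $\cD_j$ is supported in $O_j$ for $j\le r$, and that $N\ge2^r$ is a power of two. Then each $O_j$ is a union of cells, up to endpoints, and both maximizations split. Hence $\cE_N(\cD_1+\dots+\cD_r)=\sum_j\cE_N(\cD_j)$.

We choose inductively powers of two $1=N_0<N_1<\cdots$ and data $\cD_r$ supported in $O_r$, such that
\[\|\cD_r\|_{C^r}\le2^{-r}N_{r-1}^{-2},\qquad|\cE_{N_r}(\cD_1+\dots+\cD_r)|\ge rN_r^{-4/3}.\]
To do so, apply Lemma~\ref{block} with $\eta=2^{-r}N_{r-1}^{-2}$ and $\Lambda=2r$, and fix a large $N_r$. By additivity, either the data supplied by the lemma or the zero data can serve as $\cD_r$.

The sum $\cD=\sum_r\cD_r$ converges in every $C^r$ norm and has modulus at most $1$. Its tail beyond the index $r$ is bounded by $N_r^{-2}$. Therefore
\[|\cE_{N_r}(\cD)|\ge rN_r^{-4/3}-C_0N_r^{-2},\]
and Lemma~\ref{embed} produces the required problem.
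\end{proof}

We finally return to the scheme of \cite{wu}. Let $[\,\cdot\,]$ denote the entrywise absolute value, and put
\begin{align*}
\Phi(z,w)=\frac12\int_0^T\Big(&[a']\cdot z+[c']\cdot w+w\cdot\big([B']+K(t,t)\big)z\\
&+w(t)\cdot\int_0^t\big([\partial_tK]+[\partial_sK]\big)(t,s)\,z(s)\,ds\Big)dt.
\end{align*}
Let ${\cal Z}^*$ and ${\cal W}^*$ be the sets of optimal solutions of (CLP) and (DCLP) that lie in $Y_q$ and $Y_p$, respectively.

\begin{Thm}\label{first}
Assume {\em (A1)} with a single piece, and {\em (A2)}. Then, with $h=T/N$,
\[\lim_{N\to\infty}\frac{V-V_N^-}h=\min_{z\in{\cal Z}^*}\ \max_{w\in{\cal W}^*}\Phi(z,w).\]
\end{Thm}
\begin{proof}
On a cell, the supremum and infimum of a $C^2$ function $\varphi$ equal the mean of $\varphi\pm\frac h2|\varphi'|$ up to $O(h^2)$. On a product of two cells the same holds with $|\partial_t\varphi|+|\partial_s\varphi|$. The diagonal blocks of $K$, which are absent from $L^-$, contribute $\frac h2\int_0^Tw\cdot K(t,t)z\,dt+O(h^2)$ to $L$. Hence
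\[L^-=L-h\Phi+O(h^2),\]
uniformly on the step functions in $Y_q\times Y_p$.

The coefficients of $\Phi$ are Lipschitz. Extend them as Lipschitz functions and mollify them at scale $h$. The resulting form satisfies $\Phi_h=\Phi+O(h)$ on $Y_q\times Y_p$, and $L-h\Phi_h$ is a Lagrangian satisfying (A1) with $\Gamma$ independent of $h$. Apply Proposition~\ref{upper}(iii) to it with $r=2$. Together with Proposition~\ref{box}, this gives
\[V_N^-=v(h)+O\big(h^{8/7}\log(1/h)\big),\quad\mbox{where }v(h)=\val(L-h\Phi).\]

It remains to differentiate $v$ at $0$, for which we follow the marginal value argument of Mills \cite{mil}. We claim that $z\in Y_q$ lies in ${\cal Z}^*$ exactly when $L(z,\cdot)\ge V$ on $Y_p$. Necessity is clear. Conversely, this inequality and (\ref{saddle}) show that $w^*$ minimizes $L(z,\cdot)$ on $Y_p$. The entries of $w^*$ are at most $R-1$, so $c-Az\ge0$. Also $\ip az=L(z,0)\ge V$, which proves the claim. Similarly, $w\in Y_p$ lies in ${\cal W}^*$ exactly when $L(\cdot,w)\le V$ on $Y_q$.

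Let $(z_h,w_h)$ be a saddle point of $L-h\Phi$. Since $v(h)\to V$, all weak limit points of $z_h$ and $w_h$ lie in ${\cal Z}^*$ and ${\cal W}^*$, respectively. For $z\in{\cal Z}^*$ and $w\in{\cal W}^*$, the saddle inequalities give
\[\Phi(z_h,w)\le\frac{V-v(h)}h\le\Phi(z,w_h).\]
Thus the lower limit of the quotient is at least $\max_{{\cal W}^*}\min_{{\cal Z}^*}\Phi$, and its upper limit is at most $\min_{{\cal Z}^*}\max_{{\cal W}^*}\Phi$. Both sets are convex and weakly compact, so these two numbers agree by the minimax theorem.
\end{proof}

\begin{Rem}
{\em The mean values need not be computed. One may evaluate the coefficients at the midpoints of the cells and halve the diagonal blocks of $K$. Proposition~\ref{box} still applies, and the discrete Lagrangian changes by $O(h^2)$, with no change for constant coefficients. So Theorem~\ref{main} holds for this rule as well.}
\end{Rem}

\begin{Rem}
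{\em We do not know whether the exponent $4r/(3r+1)$ is optimal for finite $r$. The problem in Theorem~\ref{main}(ii) depends on the partition, and the one in (iii) is not analytic. It therefore remains possible that each fixed analytic problem converges faster than $h^{4/3}$.}
\end{Rem}

\end{document}
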